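\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\vhat}{\widehat v}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\avg}[1]{\langle#1\rangle}

\title{A Cube-Root Law for Minimax Navigation\\
through Unresolved Incompressible Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

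\begin{document}
\maketitle

\begin{abstract}
A vehicle that plans with a finite-resolution forecast moves through eddies that
the forecast does not contain. Perturbation theory controls errors that are small
in a smooth norm, but unresolved eddies are small only in extent and may be faster
than the vehicle. We determine the order of their worst-case cost in every
dimension $d\ge2$. The forecast is any smooth, Lipschitz, steady flow uniformly
slower than the vehicle. The error is a time-dependent divergence-free flow with
speed at most $M$ and stream function at most $MH$, fixed in advance and unknown to
the vehicle. The vehicle observes its position at intervals $h$, with
$H^{2/3}\le h\le h_0$ for a fixed $h_0$. Every deterministic policy can be made to
lose a fixed fraction of the travel time, however small $H$ is. For randomized
policies, the minimax expected time to reach a target ball exceeds the forecast time
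by exactly the order $H^{1/3}$ as $H\to0$. This holds for every $M>0$ and every start
outside the target, on or off the cut locus. The upper bound is attained by
following the planned heading and occasionally veering at random. The lower bound
uses moving vortices whose density varies across the arrival front.
\end{abstract}

\section{Introduction}\label{sec:intro}

An ocean glider or surface vehicle chooses its route from a forecast that resolves
the current only down to some length $H$. Below that length the water still moves,
in eddies that change in time and can be as fast as the vehicle. The operator has a
predicted travel time. Can it be met, by what steering rule, and how does the answer
improve with the resolution?

Homogenization and controllability theory treat a vehicle that knows the eddies.
Periodic incompressible microstructure cannot reduce its effective
speed~\cite{CNS}. Burago, Ivanov, and Novikov~\cite{BIN1,BIN2} proved that in a
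bounded incompressible flow with small mean drift, even a time-dependent one, it can
travel long distances at asymptotically its still-water speed. The routes in these
results depend on the fine-scale flow. Hu, Kong, and Yang~\cite{HKY} studied a
vehicle that has only a reduced model $\vhat$ of a steady planar flow $v$. Near a
unique nondegenerate optimum they bound the route error by $C\norm{v-\vhat}_{C^2}$
and the loss of time by $C\norm{v-\vhat}_{C^2}^2$, and they show that route selection
is discontinuous at a tie. Eddies of speed $M$ and size $H$ have $C^2$ norm of order
$M/H^2$, so they lie outside that theory. In simulations, policies trained on
filtered turbulence degrade once the unresolved speed becomes comparable to that of
the vehicle~\cite{Parfenyev}.

The main point of this paper is that \emph{random steering can replace knowledge of
incompressible eddies, at a price of order $H^{1/3}$}. A predictable vehicle can be
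opposed along its whole route by one small eddy. A randomized vehicle is a
probability cloud, and a flow with a small stream function cannot push a smooth cloud
far in any direction. The flow can, however, stir the cloud into filaments and push
those, so the vehicle must keep smoothing it. Heuristically, veering off course for
a fraction $q$ of the time costs $q$. Between veers an eddy can carry the vehicle for
a time $H/q$, and these rides add up to a displacement $(H/q)^{1/2}$. The two effects
balance at $q=H^{1/3}$.

The proofs build on several earlier ideas. For a Brownian particle, Gaussian bounds
that depend on the drift only through its stream function are due to
Osada~\cite{Osada}. We use Nash's decay argument~\cite{Nash} and the exponential
weights of Davies~\cite{Davies}. A vehicle of bounded speed cannot produce Brownian
noise, so its law solves a kinetic equation. Recovering spatial regularity from
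randomness in the velocity is the subject of velocity averaging~\cite{GLPS} and of
space-time Poincar\'e inequalities~\cite{AAMN,LuWang}. We need a version that is
uniform over bounded drifts with bounded divergence. The lower bound uses Yao's device
of a random adversary~\cite{Yao}, a forward version of the regret identity
in~\cite{HKY}, and the drift toward larger eddy diffusivity that is familiar from
Lagrangian dispersion models~\cite{Thomson}. To our knowledge, the sharp minimax law
and the open-loop tracking estimate behind it are new.

\medskip
\noindent{\bf Main results.}
Let $V(x_0)$ be the optimal travel time in a smooth, Lipschitz, steady, strictly
subcritical forecast $\vhat$. Let $\Bc(M,H)$ be the class of time-dependent
incompressible errors with speed at most $M$ and stream function at most $MH$.
Theorem~\ref{thm:main} shows that, for small $H$, the arrival time $J$ satisfies
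\[
V(x_0)+cH^{1/3}\le\inf_{\pi}\ \sup_{b\in\Bc(M,H)}\E\,J_{\vhat+b}(x_0;\pi)
\le V(x_0)+CH^{1/3}.
\]
The infimum is over randomized policies with a position fix every $h$ units of time,
where $H^{2/3}\le h\le h_0$. The optimal route need not be unique or nondegenerate,
and $M$ is arbitrary. The upper bound rests on Theorem~\ref{thm:track}: with no
measurements at all, a dithered control follows any planned trajectory of a Lipschitz
forecast over a bounded horizon, with Gaussian error of scale $H^{1/3}$ at each time.
Proposition~\ref{prop:det} shows that deterministic policies lose an amount
independent of $H$. The upper bounds apply in particular to steady errors, while the
minimax lower bound uses time-dependent ones.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:track} proves the
tracking estimate, Section~\ref{sec:minimax} proves the minimax law, and
Section~\ref{sec:conc} concludes. One estimate for the lower bound is proved in
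Appendix~\ref{app:block}.

\section{Zermelo navigation and unresolved flow}\label{sec:setup}

This section introduces the dynamics, the class of model errors, and the information
available to the vehicle.

\subsection{Time-optimal navigation and forecast value}

Fix $d\ge2$. A \emph{flow} is a bounded Borel map $v:[0,\infty)\times\R^d\to\R^d$
that is Lipschitz in $x$, uniformly in $t$. The Lipschitz constant of the true flow
enters none of our final bounds. A vehicle of maximal speed $s>0$ moves by
\begin{equation}\label{eq:dyn}
\dot X(t)=v(t,X(t))+s\,u(t),\qquad |u(t)|\le1,\qquad X(0)=x_0 .
\end{equation}
The target is the closed ball $\Gamma$ of radius $\rho>0$ about $x_T$, and
$x_0\notin\Gamma$.

\begin{assumption}\label{as:forecast}
The forecast $\vhat$ is steady, $C^\infty$, and $L$-Lipschitz, and
$|\vhat|\le s-c_0$ for some $c_0>0$.
\end{assumption}

Let $V(x)$ be the minimum time from $x$ to $\Gamma$ in the flow $\vhat$. The minimum
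is attained, since the control set is compact and convex. Every ground velocity of
size at most $c_0$ is admissible, so
\begin{equation}\label{eq:Vlip}
|V(x)-V(y)|\le|x-y|/c_0 .
\end{equation}

\subsection{True and reduced models}

For a matrix field $A$, write $(\dv A)_i=\sum_j\partial_jA_{ij}$, and let $|A|$ be the
operator norm.

\begin{definition}
The class $\Bc(M,H)$ consists of the flows $b$ such that $|b|\le M$ and, at each time,
$b=\dv A$ in distributions for a skew-symmetric field $A$ with $|A|\le MH$.
\end{definition}

These flows are divergence-free. In the plane the last condition says that $b$ has a
stream function bounded by $MH$. Filtering produces errors of this kind. Put
$a\wedge z=a\otimes z-z\otimes a$, so that $|a\wedge z|\le|a||z|$.

\begin{lemma}\label{lem:filter}
Let $v$ be a divergence-free flow with $|v|\le M/2$, and let $\mu$ be a probability
measure with $\int|z|\,d\mu\le H$. Then $v-\mu*v\in\Bc(M,H)$.
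\end{lemma}

\begin{proof}
For a constant vector $z$ we have $(z\cdot\nabla)v=\dv(v\wedge z)$. Hence we may take
$A(t,x)=\int\!\int_0^1v(t,x-rz)\wedge z\,dr\,d\mu(z)$.
\end{proof}

\subsection{Policies and minimax travel time}

A \emph{policy with fix interval $h$} chooses the control on $[kh,(k+1)h)$ as a
measurable function of a private random seed and of $X(0),X(h),\dots,X(kh)$. It may
depend on the forecast, the mission, $M$, and $H$. It is \emph{deterministic} if it
ignores the seed. Let $J_v(x_0;\pi)$ be the first time at which the policy $\pi$
reaches $\Gamma$ in the flow $v$. The \emph{minimax travel time} is
\begin{equation}\label{eq:minimax}
\mathcal T(H,h)=\inf_\pi\ \sup_{b\in\Bc(M,H)}\E\,J_{\vhat+b}(x_0;\pi).
\end{equation}
The expectation is over the seed. The worst flow may depend on the policy, but not on
the value of the seed. Taking $b=0$ gives $\mathcal T(H,h)\ge V(x_0)$.

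\section{Stability of routes under randomized steering}\label{sec:track}

We first study a vehicle that takes no measurements. In this section the forecast may
depend on time and may be faster than the vehicle. We also allow a further error $e$
of small amplitude.

\subsection{The dithered control}

\begin{assumption}\label{as:track}
The true flow is a sum $v=\vhat+b+e$ of three flows, and:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\vhat$ is $L$-Lipschitz in $x$, $|\vhat|\le M$, and $s\le M$;
\item $b\in\Bc(M,H)$, $|e|\le\delta$, and $|\dv e|\le L$;
\item the horizon $T$ and the tracking radius $R$ satisfy
\[
\max\bigl\{M(HT^2/s)^{1/3},\ \delta T\bigr\}\le R\le sT .
\]
\end{enumerate}
\end{assumption}

Constants in this section depend only on $d$ and on an upper bound for $LT$. Let
$\bar u$ be a planned control on $[0,T]$. Its forecast trajectory solves
$\dot\gamma=\vhat(t,\gamma)+s\bar u$ with $\gamma(0)=x_0$. Put
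\[
\mathcal A=\{\pm e_1,\dots,\pm e_d\},\qquad t_0=\frac RM,\qquad
q=\frac R{sT}\le1,\qquad K=K_0\frac{M^2}{s^2},
\]
where the constant $K_0\ge1$ is fixed in Lemma~\ref{lem:spread}. The \emph{dithered
control} has two independent phases.
\begin{enumerate}[label=(\roman*)]
\item \emph{Spreading, on $(0,t_0]$.} On each interval $(t,2t]$ with $t=2^{-n}t_0$,
$n\ge1$, the heading is uniform in $\mathcal A$. It is drawn afresh at the start of the
interval and at the times of a Poisson process of rate $K/t$.
\item \emph{Cruising, on $(t_0,T]$.} A stationary Markov chain on $\{0\}\cup\mathcal A$
jumps from $0$ to a uniform element of $\mathcal A$ at rate $qM/H$, and returns to $0$
at rate $M/H$. The control is $\bar u(t)$ in state $0$ and $\alpha$ in state
$\alpha\in\mathcal A$.
\end{enumerate}
When $R$ is of order $H^{1/3}$, the cruising vehicle makes one veer of duration about
$H$ in each period of length about $H^{2/3}$.

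\subsection{Gaussian tracking without measurements}

\begin{theorem}\label{thm:track}
Under Assumption~\ref{as:track}, the trajectory of the dithered control in the flow
$v$ satisfies
\begin{equation}\label{eq:track}
\Prob\bigl(|X(t)-\gamma(t)|\ge zR\bigr)\le C\,(M/s)^d\,e^{-cz^2}
\qquad(0\le t\le T,\ z\ge0).
\end{equation}
\end{theorem}

For the proof, rescale lengths so that $M=1$. Then $s\le1$, $t_0=R\le T$, and
$H\le s^4T$. The error $Y=X-\gamma$ solves $\dot Y=B(t,Y)+su$, where
\begin{equation}\label{eq:B}
B(t,y)=v(t,\gamma(t)+y)-\dot\gamma(t),\qquad |B|\le5,\qquad |\dv B|\le(d+1)L .
\end{equation}
In particular $|Y(t)|\le6t$. We write $\norm\cdot$ for the $L^2$ norm and $\avg\cdot$
for the average over $\alpha\in\mathcal A$. For $F\in L^2$, the expression
$B\cdot\nabla F$ means $\dv(BF)-(\dv B)F$.

We use two standard facts about transport by Lipschitz fields. First, suppose that the
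initial position has a compactly supported $L^2$ density and is independent of the
steering chain. Conditioning on the chain shows that position and state have joint
densities that are bounded in $L^2$, and these solve the forward Kolmogorov equations.
Second, an $L^2$ solution of $\partial_tF+(B+su)\cdot\nabla F=S$, with $S\in L^2$, is
given by integration along characteristics. It therefore satisfies
$\frac d{dt}\norm F^2=\int(\dv B)F^2+2\int FS$.

Oscillation at lengths below $\tau$ is measured by
\[
\Ec_\tau(F)=\int_{\R^d}\min\{1,\tau|\xi|\}^2\,|\widehat F(\xi)|^2\,d\xi,
\]
where the Fourier transform is unitary. The first lemma says that a density can
oscillate only if it depends on the heading. Its proof uses nothing about $B$ beyond
the bounds in~\eqref{eq:B}.

\begin{lemma}\label{lem:poincare}
Let $0<\tau\le T$ and let $I\subset[0,T]$ be an interval. Suppose that
$F_\alpha\in L^\infty(I;L^2)$ and $S_\alpha\in L^2(I;L^2)$ satisfy
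\[
\partial_tF_\alpha+(B+s\alpha)\cdot\nabla F_\alpha=S_\alpha\qquad(\alpha\in\mathcal A).
\]
Then, for every $F\in L^\infty(I;L^2)$,
\begin{equation}\label{eq:poincare}
\int_I\Ec_\tau(F)\,dt\le\frac C{s^2}\int_I
\bigl\langle\norm{F_\alpha-F}^2+\tau^2\norm{S_\alpha}^2\bigr\rangle\,dt
+C\tau\sup_I\norm F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Rescale space and time by $\tau$, so that $\tau=1$ and $|B|+|\dv B|\le C$. Let
$\mathcal G^2$ be the integral on the right of~\eqref{eq:poincare}. Put
\[
\chi(t)=\min\{1,\operatorname{dist}(t,\R\setminus I)\},\qquad f=\chi F,\qquad
G_\alpha=F_\alpha-F,
\]
and $\mathcal L_\alpha=\partial_t+(B+s\alpha)\cdot\nabla$. On all of $\R^{1+d}$,
\begin{equation}\label{eq:cut}
\mathcal L_\alpha f=\chi'F+r_\alpha,\qquad
r_\alpha=\chi S_\alpha+\chi'G_\alpha-\mathcal L_\alpha(\chi G_\alpha).
\end{equation}
We now use space-time norms and Fourier transforms, with dual variables
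$(\omega,\xi)$. Each $r_\alpha$ is a sum of $L^2$ functions and first derivatives of
$L^2$ functions, all of norm at most $C\mathcal G$. Thus
\[
|\widehat r_\alpha|\le(1+|\omega|+|\xi|)P_1,\qquad\norm{P_1}\le C\mathcal G .
\]
Let $m(\xi)=\min\{1,|\xi|\}$ and let $\lambda\ge1$.

\emph{Slow time frequencies.} Subtracting the equations for $\alpha=\pm e_k$ gives
$2s\,\partial_kf=r_{e_k}-r_{-e_k}$. Since $m\le2|\xi|/(1+|\xi|)$, it follows that
\[
m|\widehat f|\le C\lambda s^{-1}P_1\qquad\text{where }|\omega|\le\lambda(1+|\xi|).
\]

\emph{Fast time frequencies.} Split $f=f_<+f_>$ at $|\xi|=1$. Both
$\norm{\nabla f_<}$ and $\norm{f_>}$ are at most $\norm{m\widehat f}$. For one fixed
$\alpha$, write
\[
(B+s\alpha)\cdot\nabla f=(B+s\alpha)\cdot\nabla f_<
+\dv\bigl((B+s\alpha)f_>\bigr)-(\dv B)f_> .
\]
The Fourier transform of this expression is bounded by $(1+|\xi|)P_2$, with
$\norm{P_2}\le C\norm{m\widehat f}$. Solving~\eqref{eq:cut} for $\partial_tf$ gives
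\[
|\widehat f|\le\lambda^{-1}P_2+|\widehat{\chi'F}|+2P_1
\qquad\text{where }|\omega|>\lambda(1+|\xi|).
\]

Together the two bounds give
\[
\norm{m\widehat f}\le C\lambda s^{-1}\mathcal G
+C\lambda^{-1}\norm{m\widehat f}+\norm{\chi'F}.
\]
Choose $\lambda$ so large that the middle term can be absorbed. Finally,
$\norm{m\widehat f}^2=\int\chi^2\Ec_1(F)\,dt$, and the part of $I$ where $\chi\ne1$ has
length at most $2$. This proves~\eqref{eq:poincare}.
\end{proof}

The next lemma shows that no flow in the class can keep the vehicle's law concentrated
during the first phase.

\begin{lemma}\label{lem:spread}
If $K_0$ is large enough, then $Y(t_0)$ has a density $\bar f(t_0)$ with
$\norm{\bar f(t_0)}^2\le C(s^2R)^{-d}$.
\end{lemma}

\begin{proof}
Consider one spreading interval $(t,2t]$, and put $\tau=t/K$. Suppose for now that the
position at time $t$ has a compactly supported $L^2$ density. Let $f_\alpha/(2d)$ be the
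joint density of position and heading, and let $\bar f=\avg{f_\alpha}$. Then
\[
\partial_tf_\alpha+(B+s\alpha)\cdot\nabla f_\alpha
=\tau^{-1}(\bar f-f_\alpha)-(\dv B)f_\alpha .
\]
Put $\Dc=\avg{\norm{f_\alpha-\bar f}^2}$ and
$Z=\avg{\norm{f_\alpha}^2}=\norm{\bar f}^2+\Dc$. We have $Z(t)=\norm{\bar f(t)}^2$ and
$Z'+2\Dc/\tau\le(d+1)LZ$. Hence $Z(r')\le CZ(r)$ for $r\le r'$, and
$\int_t^{2t}\Dc\le C\tau Z(t)$. Since $\tau L^2t\le C$, Lemma~\ref{lem:poincare} gives
\[
\int_t^{2t}\Ec_\tau(\bar f)\le Cs^{-2}\tau Z(t).
\]
The Fourier transform of a probability density is bounded by $1$, so
$\norm{\bar f}^2\le\Ec_\tau(\bar f)+C\tau^{-d}$. Therefore
\[
\norm{\bar f(2t)}^2\le\frac Ct\int_t^{2t}Z
\le\frac{C_1}{s^2K}\norm{\bar f(t)}^2+C_1(K/t)^d ,
\]
with $C_1\ge1$ independent of $K$. Take $K_0=2^{d+1}C_1$. The quantity
$a(t)=t^d\norm{\bar f(t)}^2$ then satisfies $a(2t)\le a(t)/2+2^dC_1K^d$.

Let $Y_n$ use the same control as $Y$, but start at time $t_n=2^{-n}t_0$ from an
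independent uniform point of the ball of radius $t_n$ about $0$. For this process
$a(t_n)$ depends only on $d$, so $a(t_0)\le CK^d$ uniformly in $n$. Since
$|Y_n(t_n)-Y(t_n)|\le7t_n$ and $B$ is Lipschitz, $Y_n(t_0)\to Y(t_0)$. The bound passes
to the limit by weak compactness in $L^2$.
\end{proof}

The stream function enters only through the following estimate.

\begin{lemma}\label{lem:flux}
Let $b\in\Bc(1,H)$, let $\Phi$ be $p$-Lipschitz, and let $F\in L^2$ be real. At each
time,
\[
\Bigl|\int F^2\,b\cdot\nabla\Phi\Bigr|\le4p\,\norm F\,\Ec_H(F)^{1/2}.
\]
\end{lemma}

\begin{proof}
Split $F=F_<+F_>$ at $|\xi|=1/H$. Replacing $F^2$ by $F_<^2$ changes the integral by at
most $2p\norm F\norm{F_>}$. Skew-symmetry gives $b\cdot\nabla\Phi=\dv(A^\top\nabla\Phi)$
for smooth $\Phi$, and hence for Lipschitz $\Phi$ by mollification. Since
$F_<^2\in W^{1,1}$, the remaining integral is at most $2pH\norm F\norm{\nabla F_<}$. Both
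$\norm{F_>}$ and $H\norm{\nabla F_<}$ are at most $\Ec_H(F)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
For $t\le t_0$ we have $|Y(t)|\le6R$, so only the cruising phase needs attention. Let
$f_\sigma(t)$ be the density of $Y(t)$ given that the chain is in state $\sigma$. At time
$t_0$ all these densities equal $\bar f(t_0)$. The density of $Y(t)$ is
$\bar f=(f_0+q\avg{f_\alpha})/(1+q)$. Put $B_0=B+s\bar u$ and $B_\alpha=B+s\alpha$. For
$p>0$, define
\[
\Phi=pe^{-Lt}|y|,\qquad F_\sigma=e^\Phi f_\sigma,\qquad
\lambda_\sigma=\partial_t\Phi+B_\sigma\cdot\nabla\Phi .
\]
The forward equations become
\begin{align}
\partial_tF_0+B_0\cdot\nabla F_0
&=\frac qH\avg{F_\alpha-F_0}+(\lambda_0-\dv B)F_0,\notag\\
\partial_tF_\alpha+B_\alpha\cdot\nabla F_\alpha
&=\frac1H(F_0-F_\alpha)+(\lambda_\alpha-\dv B)F_\alpha.\label{eq:veer}
\end{align}
With $b$ evaluated at $\gamma(t)+y$, we have $|B_0-b|\le L|y|+\delta$. Hence
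\[
\lambda_0\le b\cdot\nabla\Phi+p\delta,\qquad
\lambda_\alpha\le b\cdot\nabla\Phi+p\delta+2ps .
\]
Moreover, $|\lambda_\sigma|\le Cp$ on the ball $|y|\le6T$, which contains the supports.

Put $Z=\norm{F_0}^2+q\avg{\norm{F_\alpha}^2}$ and $\Dc=\avg{\norm{F_\alpha-F_0}^2}$. The
energy identity reads
\[
Z'+\frac{2q}H\Dc=\int(2\lambda_0-\dv B)F_0^2
+q\Bigl\langle\int(2\lambda_\alpha-\dv B)F_\alpha^2\Bigr\rangle .
\]
For the terms containing $b$, use Lemma~\ref{lem:flux} and
$\avg{\Ec_H(F_\alpha)}\le2\Ec_H(F_0)+2\Dc$. For the term containing $2ps$, use
$\norm{F_\alpha}^2\le\norm{F_0}^2+2\norm{F_\alpha}\norm{F_\alpha-F_0}$. We obtain
\begin{equation}\label{eq:energy}
Z'+\frac{2q}H\Dc\le C(L+p\delta+psq)Z+CpZ^{1/2}\bigl(\Ec_H(F_0)+\Dc\bigr)^{1/2}.
\end{equation}
Let $Z^*(t)=\sup_{[t_0,t]}Z$. Apply Lemma~\ref{lem:poincare} to~\eqref{eq:veer}, with
$\tau=H$ and $F=F_0$:
\begin{equation}\label{eq:gain}
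\frac{qs^2}H\int_{t_0}^t\bigl(\Ec_H(F_0)+\Dc\bigr)
\le C_2\Bigl(\frac qH\int_{t_0}^t\Dc+H(p+L)^2\int_{t_0}^tZ+Z^*(t)\Bigr).
\end{equation}
By Young's inequality, the last term in~\eqref{eq:energy} is at most
\[
\frac{qs^2}{2C_2H}\bigl(\Ec_H(F_0)+\Dc\bigr)+\frac{CHp^2}{qs^2}Z .
\]
Integrate~\eqref{eq:energy}, and use~\eqref{eq:gain} and $HL\le C$. The terms in $\Dc$
are absorbed, which leaves
\[
Z(t)\le Z(t_0)+\tfrac12Z^*(t)+\beta\int_{t_0}^tZ,\qquad
\beta=C\Bigl(L+p\delta+psq+\frac{Hp^2}{qs^2}\Bigr).
\]
The right side is nondecreasing in $t$, so it also bounds $Z^*(t)$. Gronwall's
inequality gives $Z^*(T)\le2Z(t_0)e^{2\beta T}$. By (A3),
\[
\delta T\le R,\qquad sqT=R,\qquad\frac{HT}{qs^2}=\frac{HT^2}{sR}\le R^2 .
\]
Lemma~\ref{lem:spread} gives $Z(t_0)\le Ce^{12pR}(s^2R)^{-d}$. With Jensen's inequality,
we conclude that
\[
\norm{e^\Phi\bar f(t)}^2\le Z(t)\le C(s^2R)^{-d}e^{C_3p^2R^2}.
\]
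Let $c_3=e^{-LT}$. If $pR\ge1$, then $\int_{|y|\ge zR}e^{-2\Phi}\le CR^de^{-c_3pRz}$. The
Cauchy--Schwarz inequality now gives
\[
\Prob(|Y(t)|\ge zR)^2\le Cs^{-2d}\exp\bigl(C_3p^2R^2-c_3pRz\bigr).
\]
For $z\ge2C_3/c_3$, take $pR=c_3z/(2C_3)$. For smaller $z$, enlarge $C$.
\end{proof}

\section{Minimax travel time and model resolution}\label{sec:minimax}

We now return to the mission of Section~\ref{sec:setup}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:forecast}, fix $x_0\notin\Gamma$, $M>0$, and $h_0>0$. There are
$c,C,H_0>0$ such that
\begin{equation}\label{eq:main}
cH^{1/3}\le\mathcal T(H,h)-V(x_0)\le CH^{1/3}
\end{equation}
whenever $0<H\le H_0$ and $H^{2/3}\le h\le h_0$. The constants depend only on
$d,s,M,\vhat,x_0,\Gamma$, and $h_0$.
\end{theorem}

Thus, in this range of fix intervals, a small tolerance $\epsilon$ on the worst-case
expected delay calls for a resolution of order $\epsilon^3$. Shortening the fix interval
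from $h_0$ to $H^{2/3}$ does not change that order.

\subsection{Upper bound: replanning at position fixes}

The upper bound holds in a stronger form. Early arrivals are not credited, and an
additional error of small amplitude is allowed.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as:forecast}, fix $M$ and $h_0$. For all sufficiently small
$H>0$ and $\delta\ge0$, and every $0<h\le h_0$, there is a policy $\pi$ with fix interval
$h$ such that
\[
\E\bigl(J_{\vhat+b+e}(x_0;\pi)-V(x_0)\bigr)_+\le C\,(H^{1/3}+\delta)\,(1+V(x_0))
\]
for every $x_0$, every $b\in\Bc(M,H)$, and every flow $e$ with $|e|\le\delta$ and
$|\dv e|\le L$.
\end{proposition}

\begin{proof}
Increase $M$ so that $M\ge s$, and decrease $c_0$ so that $c_0h_0\le\rho$. Divide the
mission into legs of length $T=h\lfloor h_0/h\rfloor\in[h_0/2,h_0]$. Let $R$ be the
maximum in (A3). Then $R\le C(H^{1/3}+\delta)\le sT$.

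Suppose that a leg starts at $x\notin\Gamma$, and measure time from its start. Let
$\gamma$ follow an optimal forecast route from $x$ to $\Gamma$, chosen measurably in $x$,
and then move toward $x_T$ at ground speed $c_0$. Apply the dithered control for
$\gamma|_{[0,T]}$ with fresh randomness. Let $\sigma$ be the smaller of $T$ and the
arrival time. Then
\begin{equation}\label{eq:leg}
c_0\bigl(t+V(X(t))-V(x)\bigr)\le|X(t)-\gamma(t)|\qquad(0\le t\le\sigma).
\end{equation}
For $t\le V(x)$ this follows from~\eqref{eq:Vlip}. For larger $t$ it follows from
$|\gamma(t)-x_T|=\rho-c_0(t-V(x))$ and $|X(t)-x_T|\ge\rho+c_0V(X(t))$.

The loss on the leg is $\ell=(\sigma+V(X(\sigma))-V(x))_+$. Suppose that $\ell>r$. If
$\sigma=T$, apply~\eqref{eq:leg} at $t=T$. Otherwise $V(x)+r<\sigma$, and we apply it at
$t=V(x)+r$. Hence
\[
\Prob(\ell>r)\le2\sup_{t\le T}\Prob\bigl(|X(t)-\gamma(t)|\ge c_0r\bigr).
\]
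Theorem~\ref{thm:track} gives $\E\ell\le CR$, conditionally on the earlier legs.

Let $N$ be the number of legs started before arrival, and let $N_n=\min\{N,n\}$.
Telescoping gives
\[
(N_n-1)T\le\min\{J,nT\}\le V(x_0)+\sum_{k=1}^{N_n}\ell_k .
\]
The sum has expectation at most $CR\,\E N_n$. Once $CR\le T/2$, we obtain
$\E N\le2(V(x_0)+T)/T$. Thus $N$ is almost surely finite, and
$\E(J-V(x_0))_+\le CR\,\E N$.
\end{proof}

\begin{remark}
The proposition covers the two-scale model
$v^\varepsilon=v_0(x)+b(x,x/\varepsilon)$ of~\cite{HKY} when its microstructure is
incompressible. Suppose that $v_0$ satisfies Assumption~\ref{as:forecast}, and that $b$ is
smooth and bounded with bounded derivatives. If $b$ is periodic, mean-zero, and
divergence-free in the fast variable $y$, then $b=\dv_yA$ for a smooth periodic skew
field $A$, and
\[
b(x,x/\varepsilon)=\dv\bigl[\varepsilon A(x,x/\varepsilon)\bigr]
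-\varepsilon(\dv_xA)(x,x/\varepsilon).
\]
The last term has size $O(\varepsilon)$ and divergence $O(1)$. A vehicle that knows only
$v_0$, $\varepsilon$, and these bounds therefore arrives in expected time at most
$V_{v_0}(x_0)+C\varepsilon^{1/3}$, whatever the amplitude of $b$. A vehicle that knows $b$
may be faster, so we do not assert that the regret against the true optimum vanishes.
\end{remark}

\subsection{Lower bound: vortices graded across the front}\label{subsec:lower}

We construct a random flow in $\Bc(M,H)$ that delays every deterministic policy on
average. It acts during a short window near the start. Constants below depend on the
data of Theorem~\ref{thm:main}, but not on $H$, $h$, the policy, or the parameter
$\kappa\in(0,1]$ introduced next. We take $H$ small in terms of $\kappa$.

\paragraph{The lag.}
Let $U(x)$ be the minimum forecast time from $x_0$ to $x$. It is $1/c_0$-Lipschitz, and it
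is the distance from $x_0$ in a smooth Randers metric~\cite{BRS}. The distance from a
point in a smooth Finsler manifold is smooth on a punctured neighborhood of that
point~\cite[Chapters 5--6]{BCS}. We may therefore fix $0<T_1<V(x_0)/2$ so that $U$ is
smooth near the compact set $\mathcal K=\{T_1/4\le U\le2T_1\}$. There it satisfies
\begin{equation}\label{eq:eik}
s|\nabla U|+\vhat\cdot\nabla U=1,\qquad\frac1{2s}\le|\nabla U|\le\frac1{c_0}.
\end{equation}
Put $T_2=T_1+c_0T_1/(8s+4M)$. The ground speed is at most $2s+M$, so $U(X)$ varies by at
most $T_1/4$ on $[T_1,T_2]$.

The \emph{lag} $\Lambda(t)=t-U(X(t))$ starts at $0$ and is nondecreasing while $b=0$. Our
flow $b$ vanishes outside $[T_1,T_2]$. Consequently $U(X)\le5T_1/4<V(x_0)$ up to time
$T_2$, so the vehicle has not yet arrived, and
\begin{equation}\label{eq:lag}
J\ge T_2+V(X(T_2))\ge V(x_0)+\Lambda(T_2).
\end{equation}

\paragraph{The random flow.}
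Since $h\ge H^{2/3}$, we can choose
$\Delta\in[\kappa H^{2/3}/2,\kappa H^{2/3}]$ with $h/\Delta$ an integer. Then
\begin{equation}\label{eq:scales}
\Delta^{3/2}\le\kappa^{3/2}H,\qquad H/\Delta\to0\quad\text{as }H\to0 .
\end{equation}
Let $t_k=k\Delta$. Call a block $[t_k,t_{k+1})$ \emph{active} if it lies in $[T_1,T_2]$.
The active blocks have indices $k_0\le k<k_0+n$, where $c\le n\Delta\le C$.

Put $N=4s+2M+1$. Fix a smooth cutoff $\chi$ that equals $1$ for $|x|\le2N$ and vanishes
for $|x|\ge3N$. Fix smooth $4\mathbb Z^2$-periodic functions $\psi_0,\psi_1$ with
$\psi_0(z)=-z_2$ and $\psi_1(z)=|z|^2/2$ on the unit disc. For an index $j$, taken modulo
$d$, let $\Pi x=(x_j,x_{j+1})$. For $\omega\in[1,2]$, define a \emph{patch} $\beta$ by
\begin{equation}\label{eq:patch}
\psi(x)=mH\,\chi(x/\Delta)\,(\psi_0+\omega\psi_1)(\Pi x/H),\qquad
\beta=-\partial_{j+1}\psi\,e_j+\partial_j\psi\,e_{j+1}.
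\end{equation}
We fix the constant $m\in(0,M/2]$ so small that $|\psi|\le MH$ and $|\beta|\le M$ whenever
$H\le\Delta$. A patch is an array of vortices of size $H$ that fills a region of size
$\Delta$.

For each active block, draw the following independently of each other and of all other
blocks:
\begin{itemize}
\item $j$ uniform in $\{1,\dots,d\}$, and $\omega$ uniform in $[1,2]$;
\item a velocity $w$ uniform in the ball of radius $2s+M$ in $\R^d$;
\item a uniformly shifted copy $\mathcal Z$ of the lattice $10N\Delta\,\mathbb Z^d$;
\item a threshold $\Upsilon$ uniform in $[0,1]$, and a standard Brownian motion $W$ in
$\R^d$.
\end{itemize}
Let $\sigma=H/\sqrt\Delta$, $\theta(a)=(1+e^{-a})^{-1}$, and
$\theta_k(y)=\theta\bigl((t_k-U(y))/\sqrt\Delta\bigr)$. For $0\le r<\Delta$, set
\begin{equation}\label{eq:adv}
b(t_k+r,x)=\sum_{y\in\mathcal Z}\mathbf 1_{\{\Upsilon\le\theta_k(y)\}}\,
\beta\bigl(x-y-wr-\sigma W(r)\bigr).
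\end{equation}
The stream functions of the patches have disjoint supports, so every realization lies
in $\Bc(M,H)$. Patches are more likely behind the front $\{U=t\}$ than ahead of it.

\paragraph{One block.}
Fix a deterministic policy. Then $X(T_1)$ is deterministic. Suppose that
$U(X(T_1))\ge T_1/2$, so that $X$ stays in $\mathcal K$ on $[T_1,T_2]$. Let $\Fc_k$ be
generated by the blocks before $t_k$. No fix occurs inside a block, so the control on
block $k$ is $\Fc_k$-measurable. Put $X_k=X(t_k)$, $\Lambda_k=\Lambda(t_k)$,
$g_k=\nabla U(X_k)$, and $\nu_k=g_k/|g_k|$. Define the steering cost and the eddy
displacement by
\begin{equation}\label{eq:Q}
Q_k=s\int_{t_k}^{t_{k+1}}(|g_k|-g_k\cdot u)\,dt
\ge\frac14\int_{t_k}^{t_{k+1}}|u-\nu_k|^2\,dt,\qquad
\Xi_k=\int_{t_k}^{t_{k+1}}b(t,X)\,dt .
\end{equation}
By~\eqref{eq:eik}, $\dot\Lambda=s(|\nabla U|-\nabla U\cdot u)-\nabla U\cdot b$. Since
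$\nabla U(X)=g_k+O(\Delta)$ on the block,
\begin{equation}\label{eq:incr}
\Lambda_{k+1}-\Lambda_k=Q_k-g_k\cdot\Xi_k+O(\Delta^2).
\end{equation}
The next lemma says that, to leading order, the eddies never help on average. They hurt
unless the vehicle pays a steering cost of order $H$.

\begin{lemma}\label{lem:block}
There is $c_1>0$ such that, on each active block,
\[
\mu_k:=\E[-g_k\cdot\Xi_k\mid\Fc_k]
=\Delta^{3/2}\Bigl(\theta'\bigl(\Lambda_k/\sqrt\Delta\bigr)\Sigma_k+\epsilon_k\Bigr),
\]
where $|\epsilon_k|\le C\kappa^{3/2}$, $0\le\Sigma_k\le C$, and $\Sigma_k\ge c$ whenever
$Q_k\le c_1H$.
\end{lemma}

The proof is in Appendix~\ref{app:block}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper} with $\delta=0$. For the lower bound, the
supremum in~\eqref{eq:minimax} is at least the average over the flow~\eqref{eq:adv}. By
Fubini's theorem we may fix the seed. By~\eqref{eq:lag}, it then suffices to prove that,
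for a suitable fixed $\kappa$, every deterministic policy has
$\E\Lambda(T_2)\ge c\sqrt\Delta$.

If $U(X(T_1))<T_1/2$, then $\Lambda(T_2)\ge T_1/4$ and we are done. Otherwise,
summing~\eqref{eq:incr} gives
\begin{equation}\label{eq:sum}
\Lambda_k=\Lambda_{k_0}+\sum_{k_0\le i<k}(Q_i+\mu_i)+S_k+O(\Delta),
\qquad k_0\le k\le k_0+n .
\end{equation}
Here $S_k$ is a mean-zero martingale with increments bounded by $C\Delta$, so
$\E|S_k|\le C\sqrt\Delta$. Let $Q=\Lambda_{k_0}+\sum_kQ_k$, a sum of nonnegative terms.
Lemma~\ref{lem:block} gives, for small $H$,
\begin{equation}\label{eq:lower}
\E\Lambda(T_2)\ge\E Q
+\Delta^{3/2}\,\E\sum_k\theta'\bigl(\Lambda_k/\sqrt\Delta\bigr)\Sigma_k
-C\kappa^{3/2}\sqrt\Delta .
\end{equation}
The first two terms on the right are nonnegative. We claim that one of them is at least
$c\sqrt\Delta$.

This is clear if $\E Q\ge c_1n\Delta^{3/2}/4$, so assume the opposite. Since
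$\Delta^{3/2}\le H$, the expected number of blocks with $Q_k>c_1H$ is at most $n/4$.
Moreover, \eqref{eq:sum} and $|\mu_i|\le C\Delta^{3/2}$ give
$\E|\Lambda_k|\le C_4\sqrt\Delta$. The expected number of blocks with
$|\Lambda_k|>4C_4\sqrt\Delta$ is therefore also at most $n/4$. On each remaining block,
\[
\theta'\bigl(\Lambda_k/\sqrt\Delta\bigr)\Sigma_k\ge c\,\theta'(4C_4)>0 .
\]
Thus the second term in~\eqref{eq:lower} is at least $cn\Delta^{3/2}$, which proves the
claim. The constants do not depend on $\kappa$, so we can fix $\kappa$ small enough to
absorb the last term. Since $\sqrt\Delta\ge(\kappa/2)^{1/2}H^{1/3}$, the theorem follows.
\end{proof}

\subsection{Deterministic policies: no gain from resolution}

Worst-case reachability analysis lets a bounded disturbance respond to the
control~\cite{MBT}. Against a deterministic policy, an incompressible flow that is fixed
in advance can do the same.

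\begin{proposition}\label{prop:det}
Under Assumption~\ref{as:forecast}, let $M,H,h>0$ and $M_0=\min\{M,s\}$. For every
deterministic policy $\pi$ with fix interval $h$, there is $b\in\Bc(M,H)$ such that
\[
J_{\vhat+b}(x_0;\pi)\ge\Bigl(1+\frac{M_0}{2s}\Bigr)V(x_0).
\]
If $\vhat=0$ and $M\ge s$, then $b$ can be chosen so that the vehicle never moves.
\end{proposition}

\begin{proof}
Choose a smooth nonincreasing $\zeta$ that equals $1$ near $0$, vanishes on $[H,\infty)$,
and satisfies $|r\zeta'(r)|\le1$. For $a\in\R^d$, let
\[
\beta_a(x)=\dv\frac{\zeta(|x|)\,a\wedge x}{d-1}
=\zeta(|x|)\,a+\frac{|x|\,\zeta'(|x|)}{d-1}\,a^\perp,
\]
where $a^\perp$ is the component of $a$ orthogonal to $x$. The two components of $a$ are
multiplied by numbers in $[-1,1]$, so $|\beta_a|\le|a|$. Also $\beta_a(0)=a$, and the
potential is bounded by $|a|H$.

Solve $\dot X=\vhat(X)+(s-M_0)u$ one fix interval at a time, with $u$ chosen by $\pi$ from
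the positions of this trajectory. Put $b(t,x)=\beta_{-M_0u(t)}(x-X(t))$. Then
$b\in\Bc(M,H)$, and by uniqueness $X$ is the trajectory of $\pi$ in $\vhat+b$. Since
$|\dot X|\le2s$, the velocity $(1+M_0/(2s))\dot X$ is admissible in the forecast. Running
the same curve at this faster rate proves the inequality. If $\vhat=0$ and $M_0=s$, then
$\dot X=0$.
\end{proof}

\begin{remark}
Let $\vhat=0$ and $M<s$, and let the mission run along the $x_1$-axis in the direction
$e_1$. The steady shear $b=-M\cos(x_2/H)e_1$ lies in $\Bc(M,H)$, and it slows the
forecast-optimal feedback to the speed $s-M$ for every $H$. Thus that feedback fails even
for steady errors. Incompressibility cannot be dropped either. In the mean-zero flow
$b=M\cos(x_1/H)e_1$, no control achieves a long-run speed in the direction $e_1$ above the
harmonic mean $\sqrt{s^2-M^2}$. This is the effect noted in~\cite{HKY}.
\end{remark}

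\section{Conclusion}\label{sec:conc}

The value of a smooth subcritical forecast has an operational meaning even when the
unresolved flow is strong. If that flow is bounded and incompressible, with a small
stream function, a randomized vehicle can meet the forecast time up to an expected delay
of order $H^{1/3}$. Against time-dependent eddies, no policy with position fixes at least
$H^{2/3}$ apart achieves a smaller order, and deterministic policies lose a fixed
fraction of the travel time.

The constants depend on the Lipschitz constant of the forecast, so the result presumes
a gap between resolved and unresolved scales. We have not determined the optimal exponent
for steady errors, or for fix intervals shorter than $H^{2/3}$. The upper bound holds in
both cases, but it may not be sharp there.

\appendix
\section{Mean displacement in one block}\label{app:block}

We prove Lemma~\ref{lem:block}. We condition on $\Fc_k$ throughout, and use the time
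$r=t-t_k\in[0,\Delta]$.

\emph{Freezing the forecast.} The process $\vartheta(r)=\vhat(X)-\vhat(X_k)$ is adapted
and is bounded by $C\Delta$. Put
\[
\widetilde W(r)=W(r)-\sigma^{-1}\int_0^r\vartheta,\qquad
\widetilde X(r)=X(t_k+r)-\int_0^r\vartheta .
\]
Then $X-\sigma W=\widetilde X-\sigma\widetilde W$. Hence $\widetilde X$ solves the
\emph{frozen problem}, in which $\vhat$ is replaced by the constant $\vhat(X_k)$, for the
flow~\eqref{eq:adv} built from $\widetilde W$. It has the same eddy displacement $\Xi_k$.

By Girsanov's theorem, there is a probability $\widetilde\Prob$ under which
$(j,\omega,w,\mathcal Z,\Upsilon)$ keeps its law and $\widetilde W$ is an independent
Brownian motion. The relative entropy of $\Prob$ with respect to $\widetilde\Prob$ is
\[
\frac1{2\sigma^2}\,\E\int_0^\Delta|\vartheta|^2\le\frac{C\Delta^4}{H^2}.
\]
Since $|\Xi_k|\le M\Delta$, Pinsker's inequality shows that passing to the frozen problem
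changes $\mu_k$ by at most $C\Delta^3/H\le C\kappa^{3/2}\Delta^{3/2}$. From now on we work
in the frozen problem and drop the tildes.

\emph{Mean and variance.} Let $\mathcal G=\{\sup_r|\sigma W(r)|\le\Delta\}$. By Doob's
inequality, its complement has probability at most $CH^2/\Delta^2$. It contributes
$O(H^2/\Delta)=o(\Delta^{3/2})$ to $\mu_k$.

Fix $j,\omega,w$, and a path $W$ in $\mathcal G$. There is a unique $y\in\mathcal Z$ for
which $z=X_k-y$ lies in the cube $[-5N\Delta,5N\Delta)^d$, and $z$ is uniform in that cube.
The vehicle moves by at most $N\Delta$ relative to the patches, so it can meet only the
patch labeled $y$. Put
\[
\lambda(r)=\int_0^r\bigl(\vhat(X_k)+su-w\bigr)\,dr'-\sigma W(r).
\]
Let $\Xi(r,z)$ solve $\partial_r\Xi=\beta(z+\Xi+\lambda(r))$ with $\Xi(0,z)=0$, and write
$\Xi(z)=\Xi(\Delta,z)$. The eddy displacement is
$\mathbf 1_{\{\Upsilon\le\theta_k(X_k-z)\}}\Xi(z)$.

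The map $z\mapsto z+\Xi(z)$ is the time-$\Delta$ map of a divergence-free field, and it is
the identity for $|z|>4N\Delta$. It therefore preserves the uniform measure on the cube.
Applying this to the functions $g_k\cdot z$ and $(g_k\cdot z)^2$ gives
\begin{equation}\label{eq:fd}
\E_z[g_k\cdot\Xi]=0,\qquad
-\E_z[(g_k\cdot z)(g_k\cdot\Xi)]=\tfrac12\E_z[(g_k\cdot\Xi)^2].
\end{equation}
Since $|z|\le C\Delta$, Taylor's formula gives
\[
\theta_k(X_k-z)=\theta\bigl(\Lambda_k/\sqrt\Delta\bigr)
+\theta'\bigl(\Lambda_k/\sqrt\Delta\bigr)\frac{g_k\cdot z}{\sqrt\Delta}+O(\Delta).
\]
Multiply by $-g_k\cdot\Xi(z)=O(\Delta)$, and average using~\eqref{eq:fd}. The remainder is
$O(\Delta^2)=o(\Delta^{3/2})$. This proves the formula of the lemma, with
\[
\Sigma_k=\frac1{2\Delta^2}\,\E\bigl[\mathbf 1_{\mathcal G}\,(g_k\cdot\Xi(z))^2\bigr]
\in[0,C].
\]

\emph{Trapping.} Suppose that $Q_k\le c_1H$. We show that, with probability at least $c$,
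the event $\mathcal G$ holds and $|g_k\cdot\Xi(z)|\ge c\Delta$. Identify $\R^2$ with
$\mathbb C$, and put
\[
\Omega=m\omega/H,\qquad\eta=m+\Pi\bigl(\vhat(X_k)+s\nu_k-w\bigr),\qquad
a(r)=s\,\Pi(u-\nu_k).
\]
By~\eqref{eq:Q}, $\int_0^\Delta|a|^2\le4s^2c_1H$. Consider the following events, with
suprema over $0\le r\le\Delta$:
\begin{enumerate}[label=(\roman*)]
\item $|\nu_k\cdot e_j|\ge d^{-1/2}$ and $|\eta|\le m/(10d)$;
\item $|z|\le N\Delta$, and $\Pi z$ is within $H/5$ of a point $z_*\in4H\mathbb Z^2$;
\item $\sup_r\bigl|\int_0^re^{-i\Omega t}a(t)\,dt\bigr|\le H/5$;
\item $\sup_r\bigl|\sigma\int_0^re^{-i\Omega t}\,d(\Pi W)\bigr|\le H/5$ and
$\sup_r|\sigma W|\le\sqrt{H\Delta}$.
\end{enumerate}
Event (i) depends only on $(j,w)$ and has probability at least $c$. Given $j$, event (ii)
depends only on $z$ and has probability at least $c$, because $H/\Delta$ is small. For
(iii) we use the Carleson--Hunt theorem~\cite{Carleson,Hunt} in its $L^2$ form on the
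line:
\[
\int_\R\ \sup_r\Bigl|\int_0^re^{-i\Omega t}a(t)\,dt\Bigr|^2d\Omega
\le C\int_0^\Delta|a|^2 .
\]
Since $\Omega$ is uniform on an interval of length $m/H$, event (iii) fails with
probability at most $Cc_1$ given $j$. We fix $c_1$ so that this is at most $1/2$. Given
$(j,\omega)$, the stochastic integral in (iv) is a planar Brownian motion. Since
$\sigma\sqrt\Delta=H$, the first condition in (iv) has a fixed positive probability. The
second fails with probability $O(H/\Delta)$, and it implies $\mathcal G$. By independence of
the underlying variables, (i)--(iv) hold together with probability at least $c$.

On these events the point $z+\Xi+\lambda$ stays in the ball of radius $2N\Delta$, where the
cutoff in~\eqref{eq:patch} equals $1$. Let $Z(r)=\Pi(z+\Xi(r,z)+\lambda(r))-z_*$. As long
as $|Z|\le H$, we have $\Pi\beta=m+i\Omega Z$, and so
\[
e^{-i\Omega r}Z(r)=Z(0)+\int_0^re^{-i\Omega t}\eta\,dt
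+\int_0^re^{-i\Omega t}a\,dt-\sigma\int_0^re^{-i\Omega t}\,d(\Pi W).
\]
The second term is at most $2|\eta|/\Omega\le H/5$. The other three are at most $H/5$ by
(ii)--(iv). By continuity, $|Z|\le4H/5$ throughout the block. Therefore
\[
\Pi\,\Xi(z)=Z(\Delta)-Z(0)-\Pi\lambda(\Delta)=(m-\eta)\Delta+O(\sqrt{H\Delta}).
\]
The vector $\Xi(z)$ lies in the plane spanned by $e_j$ and $e_{j+1}$. Hence (i),
\eqref{eq:eik}, and~\eqref{eq:scales} give $|g_k\cdot\Xi(z)|\ge c\Delta$. Thus
$\Sigma_k\ge c$. \qed

\end{document}
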